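# The Optimal Discrepancy of First Order Expansions for Gaussian Free Flows and the Chapman–Enskog Density

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 65C10; 11K38; 41A60.
Keywords: Random Number Generation; Asymptotic Expansions; Irregularities of Distribution.

**Abstract**

A first order expansion represents a density $f(x;\varepsilon)$ by $N$ equally weighted points $x_i+\varepsilon v_i$, with coefficients independent of $\varepsilon$. We ask for the smallest discrepancy that any such pointset can keep for $0\le\varepsilon\le\delta$, and determine its order in two cases.

Let $f$ be the density of $X+\varepsilon V$, where the density of $(X,V)$ is a standard Gaussian times a polynomial. For bounded $\delta$ the optimal order is $N^{-1}(1+\log N/\log(2+1/\delta))$. The lower bound is an analogue of Schmidt's theorem for half-planes in a limited range of directions. For Struckmeier's modified Chapman–Enskog density and $\delta\le1/2$ the optimal order is $N^{-1}+\delta^2/\sqrt{\log(1/\delta)}$.

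**Zusammenfassung**

Wir bestimmen die Ordnung der kleinsten Diskrepanz, die $N$ Punkte $x_i+\varepsilon v_i$ gleichmäßig für $0\le\varepsilon\le\delta$ erreichen können. Für die freie Strömung einer Gaußdichte mit polynomialem Faktor und beschränktes $\delta$ ist sie $N^{-1}(1+\log N/\log(2+1/\delta))$. Für Struckmeiers modifizierte Chapman–Enskog-Dichte und $\delta\le1/2$ ist sie $N^{-1}+\delta^2/\sqrt{\log(1/\delta)}$.

## 1 Introduction

Struckmeier [14] proposed to avoid the inversion of a distribution function $F(x;\varepsilon)\sim A_0(x)+\varepsilon A_1(x)$ by using the points $x_i+\varepsilon v_i$ with

$$x_i=A_0^{-1}(t_i),\qquad v_i=-A_1(x_i)/A_0'(x_i).\tag{1}$$

For fixed $N$ he showed that their discrepancy exceeds that of $t_1,\dots,t_N$ by at most $o(\varepsilon)$. We investigate how much can be gained by choosing the coefficients freely. Let $\mu^\varepsilon$ be the empirical measure of the points $x_i+\varepsilon v_i$, let $D$ denote the discrepancy, and put

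$$D_N(f,\delta)=\inf_{x_i,v_i\in\mathbb R}\ \sup_{0\le\varepsilon\le\delta}D\big(f(\cdot;\varepsilon),\mu^\varepsilon\big).\tag{2}$$

The coefficients may depend on $N$ and $\delta$.

As a first example, let $f$ be the centred normal density with variance $1+\varepsilon^2$. Rule (1) gives $v_i=0$, and its discrepancy is at best of order $1/N+\delta^2$. Now take two copies of an optimal pointset of size $N/2$, one with $v_i=1$ and one with $v_i=-1$. With $\Phi$ the standard normal distribution function,

$$\tfrac12\Phi(x-\varepsilon)+\tfrac12\Phi(x+\varepsilon)=F(x;\varepsilon)+O(\varepsilon^4),$$

so the discrepancy is $O(1/N+\delta^4)$. More velocities raise the order in $\delta$, but each brings its own discretization error. Our main result says that no arrangement of the points avoids this cost.

Let $\gamma$ be the standard normal density. We consider the *free flows*

$$f(x;\varepsilon)=\int g(x-\varepsilon v,v)\,dv,\qquad g(x,v)=q(x,v)\gamma(x)\gamma(v),\tag{3}$$

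where $q\ge0$ is a polynomial of degree at most $d$ and $g$ is a probability density.

**Theorem 1** *For every $d$ and $\delta_0$ there are $c,C>0$ such that, for all $f$ of the form (3), $N\ge1$ and $0<\delta\le\delta_0$,*

$$\frac cN\Big(1+\frac{\log N}{\log(2+1/\delta)}\Big)\le D_N(f,\delta)\le\frac CN\Big(1+\frac{\log N}{\log(2+1/\delta)}\Big).\tag{4}$$

Thus the order $1/N$ of exact inversion can be kept precisely when $\delta=O(N^{-a})$ for some $a>0$. On a fixed interval the optimal order is $(\log N)/N$.

The test problem of [14] behaves differently. It is the modified Chapman–Enskog density

$$f(x;\varepsilon)=\frac{(1+\varepsilon x^3/2)^2e^{-x^2}}{\sqrt\pi\,(1+15\varepsilon^2/32)}.\tag{5}$$

Here (1) has an error of order $\varepsilon^2$. This can be reduced by the square root of a logarithm, and no further.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for the density (5), $N\ge1$ and $0<\delta\le1/2$,*

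$$c\Big(\frac1N+\frac{\delta^2}{\sqrt{\log(1/\delta)}}\Big)\le D_N(f,\delta)\le C\Big(\frac1N+\frac{\delta^2}{\sqrt{\log(1/\delta)}}\Big).\tag{6}$$

**Remark 1** For a free flow, (2) is the discrepancy of the points $(x_i,v_i)$ relative to $g$, tested on the half-planes $x+\varepsilon v\le t$. If all directions are admitted, Matoušek's theorem [10] gives the upper bound $O(N^{-3/4})$. This is sharp for the uniform measure on a square by Alexander [1]; see [6] for other compactly supported measures and [7] for moving points. For rectangles and other convex bodies, the loss against $1/N$ remains a power of $N$ even if rotations are restricted to an interval [2, 3].

For (3) with fixed $\delta$, the best bounds we know from the literature are $1/(2N)$ and $O(N^{-3/4})$. The upper bound in (4) combines two known ideas: loading particles in beams [4], and approximating Gaussian mixtures by Gauss–Hermite quadrature [15]. Lower bounds for the number of mixture components are given in [9], but they do not apply to arbitrary pointsets. Our main contribution is the lower bound in (4). For fixed $\delta$ it has the same order as Schmidt's bound for axis-parallel rectangles [13].

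Section 2 collects notation. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4.

## 2 Basic Notations

We write $\hat h(\xi)=\int e^{-i\xi\cdot y}h(y)\,dy$ and, in one variable, $h_r(y)=r^{-1}h(y/r)$.

**Definition 1** *The discrepancy $D(\mu,\nu)$ of two probability measures on $\mathbb R$ is the uniform distance between their distribution functions.*

The discrepancy between a density and $N$ points is at least $1/(2N)$. By Koksma's inequality, $|\int h\,d(\mu-\nu)|$ is at most $D(\mu,\nu)$ times the total variation of $h$.

**Definition 2** *A beam is the family of laws of $X+\varepsilon v(X)$, where $X$ has a density and $x\mapsto x+\varepsilon v(x)$ is an increasing homeomorphism for each $\varepsilon$ considered.*

**Lemma 1** *Every convex combination of $m$ beams is approximated by some $N$ points $x_i+\varepsilon v_i$ with discrepancy at most $3m/(2N)$, uniformly in $\varepsilon$.*

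**Proof**
Let $\beta_j$ be the weights. Choose integers $N_j\ge0$ with sum $N$ and $|N_j-N\beta_j|<1$. In beam $j$, place $N_j$ points at the quantiles of $X$ of orders $(2i-1)/(2N_j)$, and put $v_i=v(x_i)$. They remain at these quantiles for all $\varepsilon$. Hence their counting function differs by at most $1/2+1$ from $N\beta_j$ times the distribution function of the beam. ■

We use the two-constants theorem [12] in the following form. There is an absolute $\kappa\in(0,1)$ such that every entire function $G$ satisfies

$$\max_{|w|\le4}|G|\le\Big(\max_{[-1,1]}|G|\Big)^{\kappa}\Big(\max_{|w|\le8}|G|\Big)^{1-\kappa}.\tag{7}$$

Finally, fix an even Schwartz function $\phi>0$ with

$$\int\phi=1,\qquad\int y^2\phi(y)\,dy\le\tfrac12,\qquad\operatorname{supp}\hat\phi\subset[-\Omega,\Omega].$$

One may normalize and dilate $\phi_0^2*\phi_0^2$, where $\phi_0\ne0$ is real and even and $\hat\phi_0\in C_c^\infty$. The function $\phi^-(y)=(1-y^2)\phi(y)$ also has spectrum in $[-\Omega,\Omega]$. It is positive only on $(-1,1)$, and $\int\phi^-\ge1/2$.

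## 3 First Order Expansions of Free Flows

Since $q\ge0$ and $\int g=1$, equivalence of norms bounds the coefficients of $q$ in terms of $d$.

### The upper bound

Let $m>d$, and let $y_j,w_j$ be the nodes and weights of the $m$-point Gauss rule for $\gamma$. This rule has positive weights and is exact up to degree $2m-1$. Its moment of order $2m$ is at most that of $\gamma$, which is $(2m-1)!!\le m^m$. Hence

$$f_m(x;\varepsilon)=\sum_jw_j\,q(x-\varepsilon y_j,y_j)\,\gamma(x-\varepsilon y_j)$$

is a convex combination of at most $m$ beams. For $k\le d$, let $E_k(\eta)$ be the quadrature error for $v^ke^{-i\eta v}$. The moment bounds and Taylor's formula give

$$|E_k(\eta)|\le\min\Big\{C,\ \frac{2m^m|\eta|^{2m-k}}{(2m-k)!}\Big\}.\tag{8}$$

Expanding $q$ in powers of $v$ and using Fourier inversion, we get

$$D(f,f_m)\le C\sum_{k\le d}\int e^{-\xi^2/4}\,|E_k(\varepsilon\xi)|\,\frac{d\xi}{|\xi|}.$$

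Put $\vartheta=\delta/(1+\delta)$ and $\rho^2=m/(4\delta(1+\delta))$, and take $m$ so large that $\rho\ge1$ for all $\delta\le\delta_0$. For $|\varepsilon|\le\delta$ and $|\xi|\le\rho$, (8) and $(2m)!\ge(2m/e)^{2m}$ give $|E_k(\varepsilon\xi)|\le C\vartheta^{m/2}|\xi|/\rho$. Therefore

$$D(f,f_m)\le C\big(\vartheta^{m/2}+e^{-\rho^2/4}\big)\le C(2+1/\delta)^{-cm}.$$

Choose $m$ of order $1+\log N/\log(2+1/\delta)$ and apply Lemma 1. This proves the upper bound in (4), even for $|\varepsilon|\le\delta$. ■

### The lower bound: setting and scales

From now on constants depend only on $d$, unless stated otherwise. By monotonicity we may assume $\delta\le1$. A rotation of the $(x,v)$-plane preserves the class of densities $g$. Rotating by $\frac12\arctan\delta$ turns the range $[0,\delta]$ into $[-\delta',\delta']$ with $\delta/3\le\delta'\le\delta/2$. It is therefore enough to treat a range $|\varepsilon|\le\delta\le1/2$.

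Let $\mu$ be the empirical measure of arbitrary points $(x_i,v_i)$, $1\le i\le N$. Put $\lambda=\mu-g\,dx\,dv$ and

$$\Delta(t,\varepsilon)=N\lambda\{x+\varepsilon v\le t\},\qquad K=\sup_{t\in\mathbb R,\ |\varepsilon|\le\delta}|\Delta(t,\varepsilon)|.\tag{9}$$

Then $K\ge1/2$, and $|\Delta|\le N$ on the whole plane. Fix the absolute constants

$$\beta=\kappa^2/8,\quad\alpha=(\beta/20)^2,\quad B=\max\{20,3\Omega\},\quad s=\max\{8\Omega,16\log B\},$$

and define

$$M=\Big\lfloor\frac{\alpha\log N}{\log(1/\delta)}\Big\rfloor,\qquad R=\sqrt M,\qquad\sigma=\frac sR.\tag{10}$$

It suffices to prove $K\ge cM$ for large $M$, and we may assume $K\le M$. The symbol $o(1)$ refers to $M\to\infty$, uniformly in all other data. We have

$$2^M\le\delta^{-M}\le N^\alpha,\qquad M,\ 1/\delta,\ 1/\sigma\le N^{o(1)}.\tag{11}$$

The proof has three steps.

1. Near a given position, the points fall into about $M$ velocity groups whose mean spacings form a geometric progression.
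2. If $K/M$ is small, then somewhere $\Delta$ has almost no oscillation at the scale of one of these spacings.
3. There the corresponding group must look continuous at the scale of its own spacing, which is impossible.

Choose $t_0\in[-1,1]$ so that $p(v)=\gamma(t_0)q(t_0,v)$ satisfies $\max_{[-1,1]}p\ge c$. Let $p_*=\max_{[R/16,R/8]}p$. Equivalence of norms, applied to $p(R\,\cdot)$, gives

$$p+R|p'|\le Cp_*\quad\text{on }[-4R,4R].\tag{12}$$

Hence $p_*\ge c$, and $p\ge p_*/2$ on an interval $[u_0-cR,u_0]\subset[R/16,R/8]$. Put

$$u_n=\sqrt{u_0^2-2n\log B},\qquad r_n=\frac1{N\sigma p_*\gamma(u_n)},\qquad0\le n\le J=\lfloor c'M\rfloor,\tag{13}$$

with $c'$ so small that all $u_n$ lie in this interval. Then

$$r_n=r_0B^{-n},\qquad|u_{n+1}-u_n|\le\sigma,\qquad r_0\le CRe^{M/128}/N\le N^{\alpha-1}.\tag{14}$$

Extend $r_n=r_0B^{-n}$ to negative $n$, and let $r_*$ be a member of this sequence in $[N^{-\beta},BN^{-\beta}]$.

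Put $z_0=(t_0,0)$. For $z=(t,\varepsilon)$ with $|z-z_0|\le N^{-1/2}$, write $b=x+\varepsilon v-t$. Since $|\partial_xg|\le C(1+|v|)^d\gamma(v)$, each Schwartz function $\varphi$ satisfies

$$\int\varphi_r(b)\,g(x,v)\,dx=p(v)\gamma(v)\int\varphi+O_\varphi\big(N^{-\beta}e^{-v^2/4}\big),\qquad0<r\le r_*.\tag{15}$$

### Step 1: the velocity groups

Let $T=3\sqrt{\log N}$ and $S=\{|x|+\delta|v|\le T\}$. The complement of $S$ is the union of the four half-planes $\pm(x\pm\delta v)>T$. By Cauchy–Schwarz each has $g$-measure at most $Ce^{-T^2/8}\le C/N$. With (9) this gives

$$\mu(S^c)+\int_{S^c}g\le CK/N.\tag{16}$$

Define a positive measure $\nu$, depending on $z$, by $\int h\,d\nu=\int_S\phi_{r_*}(b)\,h(v)\,d\mu$.

**Lemma 2** *There are $c_1,C_1>0$ such that, for large $M$, $|z-z_0|\le N^{-1/2}$ and $0\le n\le J$,*

$$Nr_n\,\nu[u_n-\sigma,u_n+\sigma]\ge c_1,\qquad Nr_n\,\nu[u_n-3\sigma,u_n+3\sigma]\le C_1.\tag{17}$$

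**Proof**
The entire function

$$H(\xi,\theta)=\int_Se^{i(\xi x+\theta\delta v)}d\lambda$$

is bounded by $2\exp(T\max\{|\operatorname{Im}\xi|,|\operatorname{Im}\theta|\})$. For real $|\theta|\le|\xi|\le N^{1/3}$, its phase is $\xi(x+\varepsilon'v)$ with $|\varepsilon'|\le\delta$. Integration by parts on $[-T,T]$, with (9) and (16), then gives

$$|H|\le CK(1+T|\xi|)/N\le N^{-1/2}.$$

For real $|\theta|\le R$, apply (7) to $w\mapsto H(2R+Rw,\theta)$. This covers the missing range $|\xi|\le R$, so

$$|H|\le2e^{8TR}N^{-\kappa/2}\qquad\text{for real }|\xi|\le N^{1/3},\ |\theta|\le R.$$

Apply (7) again, now to $w\mapsto H(\xi,Rw)$. Our choice of $\alpha$ gives $e^{8TR}\le N^{2\beta}$. Hence $|H|\le2N^{-2\beta}$ for the same $\xi$ and all complex $|\theta|\le4R$. Cauchy's estimate with radius $2R$ yields

$$|\partial_\theta^kH|\le2N^{-2\beta}\frac{k!}{(2R)^k}\le2N^{-2\beta}R^k\qquad(|\theta|\le R,\ k\le2M).$$

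On the support of $\hat\phi(r_*\xi)$ we have $|\xi|\le\Omega N^\beta$ and $|\xi\varepsilon/\delta|\le1$. Consequently

$$\Big|\int_S\phi_{r_*}(b)v^kd\lambda\Big|\le\frac{\delta^{-k}}{2\pi}\int|\hat\phi(r_*\xi)|\,|\partial_\theta^kH(\xi,\xi\varepsilon/\delta)|\,d\xi\le CN^{2\alpha-\beta}R^k.$$

In the continuous part of $\lambda$ we drop the restriction to $S$. By Cauchy–Schwarz this costs at most $CN^{\beta-1/2}4^MR^k$. We then use (15), at the cost $CN^{-\beta}2^MR^k$. With (11) we obtain

$$\Big|\int v^k\,(d\nu-p\gamma\,dv)\Big|\le CN^{2\alpha-\beta}R^k\le C2^{-8M}R^k,\qquad0\le k\le2M.\tag{18}$$

For real $v$ and complex $|w|\le R/4$, termwise comparison gives

$$\Big|e^{wv}1_{|v|\le4R}-\sum_{k<2M}\frac{(wv)^k}{k!}\Big|\le e^M\Big(\frac v{4R}\Big)^{2M}.$$

Since $p\gamma\le Ce^{-v^2/4}$, the integral of $(v/4R)^{2M}$ against $p\gamma$ is at most $C8^{-M}$. By (18) the same holds against $\nu$. Using (18) for the Taylor polynomial as well, we find

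$$\Big|\int_{|v|\le4R}e^{wv}\,(d\nu-p\gamma\,dv)\Big|\le C2^{-M}.\tag{19}$$

We finish by exponential tilting. Let $u=u_n$ and $\chi\in\{\phi,\phi^-\}$. By Fourier inversion, $\chi((v-u)/\sigma)e^{u(v-u)}$ is a superposition of functions $e^{wv}$, with total weight at most $Ce^{-u^2}$ and $|w|\le u+\Omega/\sigma\le R/4$. Moreover $e^{u(v-u)}\gamma(v)=\gamma(u)e^{-(v-u)^2/2}$. Thus (19) and (12) give

$$\int_{|v|\le4R}\chi\Big(\frac{v-u}\sigma\Big)e^{u(v-u)}d\nu=\sigma p_*\gamma(u)\Big(\frac{p(u)}{p_*}\int\chi+o(1)\Big).$$

Here $1/2\le p(u)/p_*\le1$ and $u\sigma\le s/8$. The choice $\chi=\phi^-$ proves the first inequality in (17), and $\chi=\phi$ proves the second. ■

### Step 2: a place with small oscillation

The next lemma is in the spirit of Halász's Riesz product [8] and of Bourgain's theorem on radial variation [5]. For $r>0$ and $u\in\mathbb R$, define

$$L(r,u)\,y=r\,(y_1+uy_2/\sigma,\ y_2/\sigma),\qquad L_k=L(r_k,u_k).$$

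By (14),

$$L_k^{-1}L_j=B^{k-j}\begin{pmatrix}1&a_{jk}\\0&1\end{pmatrix},\qquad|a_{jk}|\le|j-k|.\tag{20}$$

Let $Q(y)=(2\pi)^{-1}(1+|y|^2)^{-3/2}$ be the Poisson kernel on $\mathbb R^2$. It satisfies $\hat Q(\zeta)=e^{-|\zeta|}$ and $\int_{|y|>\rho}Q\le1/\rho$. Let $U_{J+1}$ equal $\Delta$ on the strip $|\varepsilon|\le\delta$ and zero elsewhere. For $k=J,\dots,0$, put

$$U_k(z)=\int U_{k+1}(z+L_ky)\,Q(y)\,dy,$$

$$\omega_k(z)=\int|U_{k+1}(z+L_ky)-U_k(z)|\,Q(y)\,dy.$$

All $U_k$ are bounded by $K$.

**Lemma 3** *For large $M$ there are an integer $n\in[J/2,J]$ and a point $z$ with $|z-z_0|\le N^{-1/2}$ such that*

$$\omega_k(z)\le C\,3^{n-k}K/M,\qquad0\le k\le n.\tag{21}$$

**Proof**
We construct a Markov chain $Z_0=z_0$, $Z_{k+1}=Z_k+L_kY_k$. Given the past, let $e_k(y)$ be the sign of $U_{k+1}(Z_k+L_ky)-U_k(Z_k)$, and let $Y_k$ have the probability density

$$Q(y)\Big(1+\tfrac12e_k(y)-\tfrac12\int e_kQ\Big)\le2Q(y).$$

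The conditional mean of $U_{k+1}(Z_{k+1})-U_k(Z_k)$ is $\omega_k(Z_k)/2$. Summing over $k$ gives

$$\sum_{k=0}^J\mathbb E\,\omega_k(Z_k)\le4K.$$

Hence some $n\in[J/2,J]$ satisfies $\mathbb E\sum_{k\le n}2^{k-n}\omega_k(Z_k)\le16K/J$. With probability at least $1/2$ this sum is at most $32K/J$. The probability that $|Y_{n-i}|>8i^2$ for some $1\le i\le n$ is at most $\pi^2/24<1/2$. Fix an outcome for which the sum is at most $32K/J$ and no such $i$ exists, and put $z=Z_n$.

By (20), the vector $y^{(k)}=L_k^{-1}(z-Z_k)$ has length at most $C(n-k)^2$. In particular $|z-z_0|\le Cr_0M^3\le N^{-1/2}$. Since $Q(y-y')\le C(1+|y'|)^3Q(y)$,

$$\omega_k(z)\le2\int|U_{k+1}(z+L_ky)-U_k(Z_k)|\,Q(y)\,dy\le C(1+|y^{(k)}|)^3\,\omega_k(Z_k).$$

This proves (21). ■

### Step 3: isolating one group

Fix $n$ and $z$ from Lemma 3. For a smooth $\psi$ supported in $[-3,3]$, put

$$I(h,r)=N\int h(b/r)\,\psi\Big(\frac{v-u_n}\sigma\Big)\,d\lambda.$$

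We express this through $\Delta$ by the Fourier slice argument from tomography [11].

**Lemma 4** *Let $h$ be even with $\int h=0$, and let $\hat h$ be smooth and supported in $[-\Omega_h,\Omega_h]$. Then, for $r>0$,*

$$|I(h,r)|\le C\big(K+Nr^2/(\sigma\delta)^2\big).\tag{22}$$

*For $0\le k\le n$ and $l=n-k$,*

$$|I(h,r_k)|\le C(1+l)^C\big(e^{3\Omega_hl/B}\,\omega_k(z)+N^{-1/2}\big).\tag{23}$$

*The constants depend only on $\psi$, $\Omega_h$ and a bound for $\|\hat h\|_{C^4}$.*

**Proof**
For (22) take $u=u_n$ and $l=0$. For (23) take $u=u_k$ and $r=r_k$. Put

$$L=L(r,u),\quad X=b/r,\quad W=(v-u)/\sigma,\quad a=(u_n-u)/\sigma.$$

Then $|a|\le l$ and $\Delta(z+Ly)=N\lambda\{X+y_2W\le y_1\}$. With $\zeta=(\xi,\tau)$, define

$$\hat G(\zeta)=\hat h(\xi)\,\psi(-\tau/\xi-a),\qquad\Psi=-\partial_1G.$$

The function $\hat\Psi$ is smooth away from the origin and supported in $|\zeta|\le(l+4)|\xi|\le(l+4)\Omega_h$. Since $\hat h(0)=\hat h'(0)=0$,

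$$|\partial^j\hat\Psi(\zeta)|\le C(1+l)^C|\zeta|^{3-|j|},\qquad|j|\le4.\tag{24}$$

So $\hat\Psi$ has integrable weak derivatives up to order four, and $|\Psi(y)|\le C(1+l)^C(1+|y|)^{-4}$.

The function $G$ vanishes at infinity. Hence the integral of $\Psi$ over $\{y_1\ge X+y_2W\}$ equals

$$\int G(X+y_2W,y_2)\,dy_2=\frac1{4\pi^2}\iint e^{i\xi X}\hat h(\xi)\,e^{i\xi y_2(W-a)}\hat\psi(\xi y_2)\,|\xi|\,d\xi\,dy_2.$$

The double integral converges absolutely and equals $h(X)\psi(W-a)$. Integration against $N\lambda$ gives

$$I(h,r)=\int\Delta(z+Ly)\,\Psi(y)\,dy.\tag{25}$$

The point $z+Ly$ lies in the strip unless $|y_2|\ge\sigma\delta/(2r)$. Replacing $\Delta$ by $U_{J+1}$ in (25) therefore costs at most $C(1+l)^CNr^2/(\sigma\delta)^2$. This proves (22). For $r=r_k$ the cost is at most $C(1+l)^CN^{-1/2}$, by (11) and (14).

The function $U_{k+1}(z+L_k\,\cdot)$ is the convolution of $U_{J+1}(z+L_k\,\cdot)$ with a symmetric probability measure. Its Fourier transform is $e^{-\Lambda}$, where

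$$\Lambda(\zeta)=\sum_{i=k+1}^J|(L_k^{-1}L_i)^{\mathsf T}\zeta|.$$

By (20), $\Lambda\le3|\zeta|/B$. Also $|\partial^j\Lambda|\le C|\zeta|^{1-|j|}$ for $|j|\le4$, because term $i$ satisfies this bound with a factor $B^{k-i}(1+i-k)^C$.

Define $\hat\Psi_1=e^\Lambda\hat\Psi$. It satisfies (24) with the additional factor $e^{3\Omega_hl/B}$. Hence

$$|\Psi_1|\le C(1+l)^Ce^{3\Omega_hl/B}Q,\qquad\int\Psi_1=0,$$

and

$$\int U_{J+1}(z+L_ky)\Psi(y)\,dy=\int\big(U_{k+1}(z+L_ky)-U_k(z)\big)\Psi_1(y)\,dy.$$

This proves (23). ■

**Proof of the lower bound in Theorem 1**
Put $\Theta(r)=(r_n/r)\,I(\phi,r)$. Then

$$\Theta(r_k)-\Theta(r_{k-1})=B^{k-n}\,I(\phi-\phi_B,r_k).$$

For $1\le k\le n$, use (23) with $\Omega_h=\Omega$, together with (21). As $B\ge3\Omega$ and $B>3e$, these differences sum to $O(K/M)+o(1)$. For $r_0\le r_k<r_*$, use (22). These differences sum in absolute value to at most

$$CKB^{-n}+CNr_0r_*/(\sigma\delta)^2\le CMB^{-J/2}+N^{\alpha-\beta+o(1)}=o(1).$$

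Now let $\varphi$ be even with $\hat\varphi\in C_c^\infty$. Apply (23) with $k=n$ to $\varphi-(\int\varphi)\phi$. Together with the preceding estimates this gives

$$I(\varphi,r_n)=\Theta(r_*)\int\varphi+O(K/M)+o(1).$$

By (15), the contributions of $g$ to the two sides differ by $O(Nr_nN^{-\beta})=o(1)$. By (16), the points outside $S$ contribute $O(Kr_n/r_*)=o(1)$ to $\Theta(r_*)$. Writing

$$X_i=(x_i+\varepsilon v_i-t)/r_n,\qquad W_i=(v_i-u_n)/\sigma,$$

we arrive at

$$\sum_{i=1}^N\varphi(X_i)\psi(W_i)=Nr_n\int\psi\Big(\frac{v-u_n}\sigma\Big)d\nu\cdot\int\varphi+O(K/M)+o(1).\tag{26}$$

The errors are uniform as long as the support and the $C^4$ norm of $\hat\varphi$ stay bounded.

Suppose that $M$ is sufficiently large and $K/M$ sufficiently small. Fix smooth functions with

$$1_{[-1,1]}\le\psi_1\le1_{[-2,2]}\le\psi_2\le1_{[-3,3]}.$$

For $\varphi=\phi^-$ and $\psi=\psi_1$, the main term of (26) is at least $c_1/2$ by Lemma 2. So the sum is positive, and some index $j$ has $|X_j|<1$ and $|W_j|\le2$. Next take $\psi=\psi_2$ and

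$$\varphi(y)=\phi\Big(\frac{y-X_j}\eta\Big)+\phi\Big(\frac{y+X_j}\eta\Big),\qquad\eta=\frac{\phi(0)}{4C_1}.$$

All terms on the left of (26) are nonnegative, and term $j$ is at least $\phi(0)$. The main term on the right is at most $2\eta C_1=\phi(0)/2$, and the errors are uniform for $|X_j|<1$. This is a contradiction. Hence $K\ge cM$ for large $M$. ■

**Corollary 1** *Fix an arc of directions of length strictly between $0$ and $\pi$. For the standard Gaussian measure in the plane and the half-planes with outer normal in this arc, the smallest discrepancy of $N\ge2$ points has exact order $(\log N)/N$.*

**Proof**
After a rotation these are the half-planes $x+\varepsilon v\le t$ with $|\varepsilon|\le\delta$, for some finite $\delta>0$. The upper bound was proved for this range, and the lower bound follows from Theorem 1. ■

## 4 The Chapman–Enskog Example

Let $f$ be given by (5). Put $a_0(x)=\pi^{-1/2}e^{-x^2}$ and

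$$w(x)=\frac{1+x^2}2,\qquad\Pi(x)=\frac{25+2x^2-4x^4}{32}\,a_0(x).$$

Direct differentiation gives $(a_0w)'=-x^3a_0$ and $(a_0w^2+\Pi)''=2(x^6/4-15/32)a_0$. Therefore, with $A_0'=a_0$,

$$F=A_0-\varepsilon a_0w+\frac{\varepsilon^2}2(a_0w^2+\Pi)'+O\big(\varepsilon^3e^{-x^2/2}\big).\tag{27}$$

In a free flow, $\Pi$ would be the kinetic pressure, that is, the density times the variance of the velocity. The obstruction here is that $\Pi(2)<0$.

**Proof of Theorem 2**
Since $D_N$ is nondecreasing in $\delta$ and lies in $[1/(2N),1]$, it suffices to treat small $\delta$. Put $T=2\sqrt{\log(1/\delta)}$.

*Lower bound.* Let $G(t,\varepsilon)=\int(x-t)_+f(x;\varepsilon)\,dx$. By (27), at $\varepsilon=0$,

$$G_{tt}=a_0,\qquad G_{t\varepsilon}=-a_0w,\qquad G_{\varepsilon\varepsilon}=a_0w^2+\Pi.$$

Along the line $t(\varepsilon)=2+w(2)\varepsilon$, the second derivative of $G$ at $0$ is therefore $\Pi(2)$.

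Put $\theta(y)=\min\{y_+,T\}$, and let $\nabla h=h(0)-2h(\delta/2)+h(\delta)$ for functions $h$ of $\varepsilon$. Since $\int_T^\infty xf\,dx=O(\delta^3)$,

$$\nabla\int\theta(x-t(\varepsilon))f(x;\varepsilon)\,dx=\tfrac14\Pi(2)\delta^2+O(\delta^3).\tag{28}$$

Take any pointset with discrepancy at most $E$ on $[0,\delta]$. By Koksma's inequality, replacing $f$ by $\mu^\varepsilon$ changes the left side of (28) by at most $4TE$.

If $x_i\le T$ and $x_i+\delta v_i\le T$, then $\theta(x_i+\varepsilon v_i-t(\varepsilon))$ is convex on $[0,\delta]$, so its second difference is nonnegative. The other points have total mass at most $2E+O(\delta^3)$, and their second differences are at least $-2T$. Hence

$$\tfrac14|\Pi(2)|\,\delta^2\le8TE+O(T\delta^3).$$

Thus $E\ge c\delta^2/T$. Together with $E\ge1/(2N)$, this is the lower bound in (6).

*Upper bound.* We add to $\Pi$ a constant, which makes it positive, and remove this constant slowly in the tails. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. With $\ell=T/6$, define

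$$v_\pm(x)=\chi\Big(\frac x{2T}\Big)w(x)\pm\chi\Big(\frac x\ell\Big)\sqrt{\frac{1+\Pi(x)}{a_0(x)}}.$$

We have $\Pi\ge-1/2$ and $e^{\ell^2/2}=\delta^{-1/18}$. So $v_\pm$ and their first three derivatives are $O(\delta^{-1/10})$. For $0\le\varepsilon\le\delta$, the map $x\mapsto x+\varepsilon v_\pm(x)$ thus has an increasing inverse $X(t,\varepsilon)$, whose first three $t$-derivatives are uniformly bounded.

The corresponding beams have distribution functions $F_\pm=A_0(X)$. From $X_\varepsilon=-v_\pm(X)X_t$ we obtain Lagrange's formula by induction:

$$\partial_\varepsilon^kF_\pm=(-1)^k\,\partial_t^{k-1}\big[(a_0v_\pm^k)(X)\,X_t\big].\tag{29}$$

For $k=3$ this is $O(\delta^{-3/10})$. Expand to second order in $\varepsilon$ and compare with (27). The cutoff of $w$ contributes $O(\delta^3)$, and we get

$$\frac{F_++F_-}2-F=\frac{\varepsilon^2}2\Big(\chi(x/\ell)^2+\big(\chi(x/\ell)^2-1\big)\Pi\Big)'+O(\delta^{27/10})=O(\delta^2/\ell),$$

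uniformly in $x$. Lemma 1 with $m=2$ completes the proof. ■

**Remark 2** Rule (1) is the choice $v=w$. The same computation without the square root term shows that its error, in the limit $N\to\infty$, is $\frac12\max|\Pi'|\,\varepsilon^2+o(\varepsilon^2)$. The constant is about $0.207$, in agreement with Table I of [14].
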